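# Compressive Fourier Phase Retrieval of Random Block-Sparse Signals beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing efficient solvers use on the order of $k^2B\log n$ Gaussian measurements to recover $k$ blocks of length $B$ in dimension $n$. This paper shows that for random signals, plain Fourier magnitudes can do better, with no masks, reference, or oversampling. Let $n=NB$ with $N$ prime. Suppose that the $k$ nonzero blocks are placed uniformly at random, that their entries are independent Gaussian variables of known variance, and that $k$ and $B$ exceed a fixed power of $\log n$. A polynomial-time algorithm then recovers the signal with high probability, up to the trivial ambiguities, from $(kB+k^2+k^6/N^2)\,\mathrm{polylog}(n)$ nonadaptively chosen Fourier magnitudes, provided that this number is at most $n$. Noise of inverse-polynomial size is tolerated. For sufficiently long blocks, the number of measurements is optimal up to logarithmic factors, and $k$ can be as large as $N/\mathrm{polylog}(n)$. Known guarantees based on separating the terms of the autocorrelation stop near $k=\sqrt N$. The first stage of the algorithm finds the support from triple correlations of the intensities, and the second stage solves a semidefinite program.

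## I. Introduction

In crystallography and diffraction imaging, a detector records the magnitude of the Fourier transform of an object, and the phase must be inferred from prior knowledge. A natural prior is block sparsity, meaning that the object has a few extended components at unknown places. With $k$ components of length $B$, one would like to recover it efficiently from about $kB$ magnitudes.

Most of the available theory changes the measurements. For Gaussian measurement vectors, Block CoPRAM [1] and the compressive reweighted amplitude flow (CRAF) of Zhang, Wang, Giannakis, and Chen [2] succeed with $m\gtrsim k^2B\log(mn)$ measurements. Other guarantees use random masks [3] or designed modulators [4].

For unmodified Fourier magnitudes, the known methods work when the terms of the autocorrelation can be told apart. Jaganathan, Oymak, and Hassibi [5] recover most signals with $O(n^{1/2-\epsilon})$ nonzero entries from the whole twice-oversampled spectrum. Distinct pairwise differences are assumed in [6], [7], and well-separated objects in [8]. For $k$ random positions among $N$, differences start to coincide in large numbers at $k\approx\sqrt N$. This is the square-root barrier. In the periodic, or crystallographic, setting, the problem is empirically hard past this point [9]; see [10], [11] for its uniqueness and stability theory.

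This paper shows that long random blocks remove both the factor $k^2$ in front of $B$ and the square-root barrier. In the random model of Section II, with $k$ and $B$ at least polylogarithmic, Theorem 3 recovers the signal from

$$(kB+k^2+k^6/N^2)\,\mathrm{polylog}(n)$$

periodic Fourier magnitudes whenever this number is at most $n$. For $k\le\sqrt N$, this improves on $k^2B$ by a factor $\min\{k,B\}$, up to logarithms. For $k\gg\sqrt N$, no published polynomial-time guarantee for Gaussian entries and unknown support appears to apply, even if all $n$ magnitudes are given.

The algorithm, termed *triple-correlation lifting* (TCL), has the two-stage layout of [5]. The first stage uses the fact that the spectrum of a signal with long random blocks behaves like many independent diffraction patterns of one support. Their triple correlations contain phase information about that support, as in intensity interferometry [12]. The second stage applies PhaseLift [13] on the support found. Its analysis uses weights of both signs, as do the initialization of [2] and the dual certificates of [14], [15]. A new difficulty is that a shifted or briefly filtered copy of the signal has almost the same support, so the usual injectivity estimates deteriorate as $B$ grows.

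Section II states the model. Section III presents the algorithm and the theorems, and Section IV compares them with earlier guarantees. The proofs are in Section V, and Section VI concludes.

*Notation.* Boldface letters denote vectors and matrices, and $*$ is the conjugate transpose. Put $e(t):=e^{2\pi\mathrm it}$ and $L:=\log n$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is assumed to exceed an absolute constant throughout. An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^{-3}$. Constants in tail bounds are taken large enough to absorb union bounds over polynomially many indices.

## II. Compressive Fourier Phase Retrieval

Let $n=NB$, where $N\ge5$ is prime. Entries are indexed by $\mathbb Z_n$ and blocks by $\mathbb Z_N$, and block $b$ consists of the indices $bB,\dots,bB+B-1$. Let $S\subset\mathbb Z_N$ be the unknown set of $k$ nonzero blocks, let $\Omega$ be the union of these blocks, and put $s:=kB$.

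The entries $\{x_j\}_{j\in\Omega}$ are independent, and are either all real $\mathcal N(0,1/s)$ or all circular complex $\mathcal{CN}(0,1/s)$. The other entries vanish. Up to normalization, the real case with random $S$ is the signal model simulated in [2]. The parameters $N,B,k$ are known. At each chosen frequency $\ell\in\mathbb Z_n$, one observes

$$y_\ell=|f(\ell)|^2+\eta_\ell,\qquad f(\ell):=\mathbf a_\ell^*\mathbf x=\sum_jx_je(j\ell/n),\tag{1}$$

where the errors are arbitrary subject to $|\eta_\ell|\le\eta$.

The magnitudes are unchanged by a global phase, by a cyclic shift of the blocks, and by the reflection $x_j\mapsto\overline{x_{B-1-j}}$, which sends $S$ to $-S$. Let $\mathrm{dist}(\mathbf z,\mathbf x)$ be the Euclidean distance from $\mathbf z$ to the orbit of $\mathbf x$ under these operations.

The analysis needs only two deterministic properties of the support.

**Definition 1.** The set $S$ is *$\gamma$-scattered*, with $\gamma\geq 1$, if the following hold.

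- **(S1)** For every map $b\mapsto\lambda b+d$ other than the identity, with $\lambda\in\{1,-1,2\}$ and $d\in\mathbb Z_N$, at most $\gamma$ elements of $S$ are sent into $S$.
- **(S2)** Every $\boldsymbol\xi\in\mathbb C^N$ with at most $\lceil k/L^5\rceil$ nonzero entries satisfies $\sum_{b\in S}|\sum_t\xi_te(bt/N)|^2\le16k\|\boldsymbol\xi\|_2^2$.

Random supports have these properties with $\gamma$ of order $k^2/N+L$, as shown in Section V-C.

## III. Triple-Correlation Lifting

### A. Support Recovery

Define the pair and triple counts

$$\tau_2(d):=|\{b\in S:b+d\in S\}|,\qquad\tau_3(d,d'):=t(d,d')+t(d',d),$$

where $t(d,d'):=|\{b\in S:b+d\in S,\ b+d+d'\in S\}|$. These integers are first computed exactly from the data, and then inverted.

*1) Counting from intensities.* Set $D:=\lfloor B/12\rfloor$, $J:=\lceil10L\rceil$, and $M:=\lfloor D/J\rfloor$. Let

$$W(\theta)=\sum_{|a|<D}w_ae(a\theta)$$

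be the multiple of $(\sin\pi M\theta/\sin\pi\theta)^{2J}$ with $w_0=1$, and put $\kappa_j:=\int_0^1W^j$. For each $q\in\mathbb Z_n$, the numbers $\pi_q(\ell):=W((q-\ell)/n)/n$ form a probability distribution on $\mathbb Z_n$. The *local autocorrelation* at center $q$ and lag $i$ is

$$Z_q(i):=\sum_\ell\pi_q(\ell)\,|f(\ell)|^2e(-i\ell/n).\tag{2}$$

Draw $m_0:=\lceil\gamma^3L^{12}\rceil$ independent uniform centers, and put $p:=\lceil k^2\gamma^2L^{14}\rceil$. At each center, form an estimate $\hat Z_q(i)$ as follows.

- If $2n/M+1\le p$, restrict (2) to the frequencies at cyclic distance less than $n/M$ from $q$, and use $y_\ell$ in place of $|f(\ell)|^2$.
- Otherwise, average $y_\ell e(-i\ell/n)$ over $p$ independent draws from $\pi_q$.

The same frequencies serve for all lags. For $h\in\{D,2D\}$, let

$$\begin{aligned}F_2(h)&:=\frac1{m_0}\sum_q|\hat Z_q(dB+h)|^2,\\F_3(h)&:=\frac1{m_0}\sum_q\hat Z_q(dB+h)\,\hat Z_q(d'B+h)\,\overline{\hat Z_q((d+d')B+2h)}.\end{aligned}$$

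For $j=2,3$, the estimate of $\tau_j$ is the integer nearest to

$$\frac{s^j}{B\kappa_j}\,\mathrm{Re}\,[2F_j(D)-F_j(2D)].\tag{3}$$

Formula (3) is used only for *admissible* arguments. This means $d\notin\{0,-1\}$ for $j=2$, and $d,d',d+d'\notin\{0,-1\}$ for $j=3$.

The remaining counts follow by symmetry. One has $\tau_2(0)=k$ and $\tau_2(-1)=\tau_2(1)$. If one of $d,d',d+d'$ is zero, then $\tau_3(d,d')$ is twice the value of $\tau_2$ at either of the other two. Otherwise, $\tau_3(d,d')$ is the number of translates of the set $\{0,d,d+d'\}$ in $S$ plus the number in $-S$. Cut the cycle $\mathbb Z_N$ at a fourth point and list these three points in increasing order. Their differences then lie in $[1,N-2]$, which gives admissible arguments with the same count.

*2) Inverting the counts.* The unsymmetrized count $t$ determines a subset of a prime cycle up to translation [16]. The count $\tau_3$, however, gives only the real part of the bispectrum. Edidin and Katz [17] proved that such data determine generic signals up to shift and reflection, and noted that frequency marching faces exponentially many sign choices. For sets, the Galois action resolves the signs efficiently.

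**Lemma 1.** *Let $S\subset\mathbb Z_N$ be any set with $0<k<N$. A translate of $S$ or of $-S$ can be computed from $\tau_2$ and $\tau_3$ in time polynomial in $N$.*

*Proof.* Let $\zeta:=e(1/N)$ and $\alpha_u:=\sum_{b\in S}\zeta^{ub}$. No $\alpha_u$ vanishes, since $1+X+\dots+X^{N-1}$ is irreducible over $\mathbb Q$. For $1\le v\le N-2$, put $\beta_v:=\alpha_1\alpha_v\overline{\alpha_{v+1}}$. Because $t(-d,-d')=t(d',d)$,

$$|\alpha_u|^2=\sum_d\tau_2(d)\zeta^{ud},\qquad\beta_v+\overline{\beta_v}=\sum_{d,d'}\tau_3(d,d')\zeta^{d+v(d+d')}.$$

Thus $\beta_v$ and $\overline{\beta_v}$ are the roots of a known quadratic over $\mathbb Q(\zeta)$. They can be found exactly in polynomial time by factoring over this field [18]. Declare either root for $v=1$ to be $\beta_1$. This amounts to choosing between $S$ and $-S$.

Let $\sigma_u$ be the automorphism $\zeta\mapsto\zeta^u$. The maps $\Delta_v(y):=y\,\sigma_v(y)/\sigma_{v+1}(y)$ are commuting endomorphisms of $\mathbb Q(\zeta)^\times$, and $\beta_v/\overline{\beta_v}=\Delta_v(\alpha_1/\overline{\alpha_1})$. Hence the correct root $\beta=\beta_v$ passes the test

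$$\Delta_1(\beta/\bar\beta)=\Delta_v(\beta_1/\overline{\beta_1}).$$

Suppose that $\overline{\beta_v}$ passes too. Then $y:=(\beta_v/\overline{\beta_v})^2$ satisfies $\sigma_2(y)=y^2$. Iterating $N-1$ times gives $y=y^{2^{N-1}}$, so $y$ is a root of unity. The roots of unity in $\mathbb Q(\zeta)$ are the $\pm\zeta^j$, and therefore $\beta_v=\pm\zeta^j\overline{\beta_v}$ for some $j$.

Apply the ring homomorphism $\mathbb Z[\zeta]\to\mathbb F_N[X]/(X^2)$ that sends $\zeta$ to $1+X$. It sends $\alpha_u$ to $k+uX\sum_{b\in S}b$, and so it sends both $\beta_v$ and $\overline{\beta_v}$ to $k^3$. Since $k^3\ne0$ in $\mathbb F_N$, the sign is positive and $j\equiv0\pmod N$. The two roots thus coincide, and the test always identifies $\beta_v$.

With $\theta_u:=\arg\alpha_u$, one has $\theta_{v+1}=\theta_v+\theta_1-\arg\beta_v$ and $\theta_{N-1}=-\theta_1$, modulo $2\pi$. It follows that $N\theta_1=\sum_v\arg\beta_v$. The $N$ solutions for $\theta_1$ correspond to the $N$ translates of $S$. Choose one, compute all $\alpha_u$, invert the Fourier transform, and round. The norm of $\beta_v$ is a nonzero integer and its conjugates have modulus at most $k^3$. Hence $|\beta_v|\ge k^{-3N}$, and polynomial precision suffices. ∎

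**Theorem 1.** *Let $S$ be any set with $2\le k<N$ and $\tau_2(d)\le\gamma$ for all $d\ne0$. Assume that $B\ge\gamma^3L^{15}$ and $\eta\le1/(k\gamma L^5)$. The above procedure reads at most*

$$C\gamma^3L^{12}\min\{NL,\ k^2\gamma^2L^{14}\}$$

*intensities and runs in polynomial time. With probability at least $1-n^{-2}$, it returns a translate of $S$ or of $-S$.*

### B. Recovery of the Entries

Let $\hat\Omega$ be the union of the blocks found. Draw a list $\Lambda$ of $m_1:=\lceil sL^{12}\rceil$ independent uniform frequencies, and solve

$$\text{minimize}\ \ \frac1{m_1}\sum_{\ell\in\Lambda}|\mathbf a_\ell^*\mathbf X\mathbf a_\ell-y_\ell|\tag{4}$$

over Hermitian $\mathbf X\succeq0$ supported on $\hat\Omega\times\hat\Omega$ with $\mathrm{tr}\,\mathbf X\le2$.

**Theorem 2.** *Let $S$ be $\gamma$-scattered, with $k\ge\gamma L^{11}$ and $m_1\le n$. With probability at least $1-n^{-2}$, the following holds for every $\mathbf X\succeq0$ supported on $\Omega\times\Omega$. If*

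$$\nu:=\frac1{m_1}\sum_{\ell\in\Lambda}\big|\mathbf a_\ell^*\mathbf X\mathbf a_\ell-|f(\ell)|^2\big|\le1,$$

*then $\|\mathbf X-\mathbf x\mathbf x^*\|_F\le CLB^3\sqrt\nu$.*

**Algorithm 1: Triple-Correlation Lifting (TCL)**

1. **Input:** $N,B,k$, a noise bound $\eta>0$, and $\gamma:=140(k^2/N+L)$.
2. **Draw** the frequencies of both stages and read their intensities.
3. **Compute** $\tau_2$ and $\tau_3$ from (3).
4. **Find** $\hat\Omega$ by Lemma 1.
5. **Solve** (4) to within $\eta$ of its optimal value.
6. **Output** $\mathbf z$ such that $\mathbf z\mathbf z^*$ is a best rank-one approximation of the solution.

The main result combines the two stages.

**Theorem 3.** *Let $S$ be a uniformly random $k$-subset of $\{0,\dots,N_0-1\}$, where $N/2\le N_0\le N$. Assume that $\min\{k,B\}\ge L^{32}$, that $0<\eta\le k^{-2}$, and that*

$$m:=\Big(kB+k^2+\frac{k^6}{N^2}\Big)L^{32}\le n.\tag{5}$$

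*Algorithm 1 reads at most $m$ intensities, at frequencies chosen independently of the signal, and runs in time polynomial in $n$ and $\log(1/\eta)$. With probability at least $1-1/n$,*

$$\mathrm{dist}(\mathbf z,\mathbf x)\le CLB^3\sqrt\eta.$$

*On the same event, if the data are noiseless, then (4) has a unique minimizer, equal to $\mathbf z\mathbf z^*$ for some $\mathbf z$ with $\mathrm{dist}(\mathbf z,\mathbf x)=0$.*

The case $N_0=N$ is the periodic problem without oversampling. A signal with a nonprime number $N_0$ of blocks is covered after zero-padding to a prime $N\le2N_0$.

## IV. Comparison with Existing Guarantees

Logarithmic factors are suppressed in this section.

*Number of measurements.* Even for known $S$, at least $kB$ real parameters must be determined, so at least $kB$ intensities are necessary. Theorem 3 attains this order when $B\ge k+k^5/N^2$. The Gaussian guarantees of [1], [2] are compressive only for $k\le\sqrt N$. In that range, (5) gives $kB+k^2$ in place of their $k^2B$.

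*Sparsity.* Condition (5) allows $k$ up to $\min\{N,N^{1/2}B^{1/6}\}$. With $B=n^\beta$, the number of nonzero entries may therefore reach $n^{\min\{1,\,1/2+2\beta/3\}}$. Requiring separated cross-correlations between random blocks would limit it to $n^{1/2+\beta/2}$.

For example, take $B=N^4$ and $k=N^{0.9}$. A typical difference between block positions then occurs about $N^{0.8}$ times, and $k^2B$ exceeds $n$. TCL still needs only $kB$ magnitudes.

*Scope.* The guarantee here is for random signals, whereas those of [1], [2] hold for fixed signals. The exponent 32 has not been optimized, and it makes Theorem 3 an asymptotic statement. No numerical tests are reported.

## V. Proofs

Standard tools are collected in the Appendix.

### A. Proof of Theorem 1

*The window.* One has $0\le w_a=w_{-a}\le1$ and $W\le B$. If $\theta$ is at distance at least $1/M$ from the integers, then $W(\theta)\le B4^{-J}\le n^{-12}$. Almost all the mass of $W$ thus lies in an interval of length $2/M$. The Cauchy–Schwarz inequality gives

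$$cB/L\le\kappa_2\le B,\qquad\kappa_3\ge\kappa_2^2.\tag{6}$$

Each center uses at most $\min\{2n/M+1,p\}$ intensities, and $2n/M+1\le CNL$. This proves the count.

W.h.p., $\max_\ell|f(\ell)|^2\le CL$. The tail bound on $W$ in the first sampling case, and Hoeffding's inequality in the second, then show that w.h.p., for all drawn centers and all lags,

$$|\hat Z_q(i)-Z_q(i)|\le\eta+CLn^{-12}+CL\sqrt{L/p}\le\frac2{k\gamma L^5}.\tag{7}$$

*Means.* Let $R_u:=\sum_rx_{r+u}\overline{x_r}$. Then $Z_q(i)=\sum_aw_aR_{i+a}e(aq/n)$. Define $F_j^\circ$ like $F_j$, but with $Z$ in place of $\hat Z$ and with the average taken over all $q\in\mathbb Z_n$. With $i:=dB+h$ and $i':=d'B+h$,

$$F_2^\circ=\sum_aw_a^2|R_{i+a}|^2,\qquad F_3^\circ=\sum_{a,a'}w_aw_{a'}w_{a+a'}R_{i+a}R_{i'+a'}\overline{R_{i+i'+a+a'}}.$$

Every lag that occurs here is congruent modulo $B$ to a number in $(0,5D)\subset(0,B/2)$. Twice such a lag is nonzero in $\mathbb Z_n$. Wick's formula therefore gives, in both the real and the complex case,

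$$\begin{aligned}s^2\,\mathbb E|R_u|^2&=|\{r\in\Omega:r+u\in\Omega\}|,\\s^3\,\mathbb E[R_uR_{u'}\overline{R_{u+u'}}]&=|\{r\in\Omega:r+u,\ r+u+u'\in\Omega\}|+|\{r\in\Omega:r+u',\ r+u+u'\in\Omega\}|.\end{aligned}$$

Write $u=dB+u_0$ and $u'=d'B+u_0'$, where $u_0,u_0'\ge0$ and $u_0+u_0'\le B$. Sorting $r$ by its position within its block, the two right-hand sides equal

$$\begin{gathered}(B-u_0)\tau_2(d)+u_0\tau_2(d+1),\\(B-u_0-u_0')\tau_3(d,d')+u_0\tau_3(d+1,d')+u_0'\tau_3(d,d'+1).\end{gathered}\tag{8}$$

These are affine in $(u_0,u_0')$, and the weights in $F_j^\circ$ are invariant under $(a,a')\mapsto(-a,-a')$. Also $\sum w_a^2=\kappa_2$ and $\sum w_aw_{a'}w_{a+a'}=\kappa_3$. Hence $\mathbb EF_j^\circ(h)$ is $\kappa_js^{-j}$ times the corresponding expression in (8) at $u_0=u_0'=h$. Extrapolating to $h=0$ yields

$$\mathbb E[2F_j^\circ(D)-F_j^\circ(2D)]=B\kappa_js^{-j}\tau_j.\tag{9}$$

*Fluctuations.* Fix admissible arguments, and let $i$ be any of the lags used in $F_j$. The variable $Z_q(i)$ is a quadratic form in $\mathbf x$ with zero diagonal. By (8) and admissibility,

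$$\mathbb E|Z_q(i)|^2\le2\kappa_2B\gamma/s^2\le2\gamma/k^2.$$

Let $Z_*$ be the maximum of $|Z_q(i)|$ over all $q$ and these lags, and put $\Theta:=L\sqrt\gamma/k$. Lemma 3, with moments of order $L$, shows that $\mathbb EZ_*^8\le C\Theta^8$ and that $Z_*\le C\Theta$ w.h.p.

Next consider the gradient of $F_j^\circ$ with respect to the entries in $\Omega$. By the product rule, it is a sum of $j$ terms. Up to conjugation, each term is the gradient of a form

$$\frac1n\sum_q\xi_qZ_q(i)=\frac1n\sum_\ell\Big(e(-i\ell/n)\sum_q\pi_q(\ell)\xi_q\Big)|f(\ell)|^2,$$

with frozen coefficients satisfying $|\xi_q|\le Z_*^{j-1}$. Since $\sum_q\pi_q(\ell)=1$, the matrix of this form has operator norm at most $Z_*^{j-1}$.

The form couples only blocks whose difference is $d''$ or $d''+1$, where $d''$ is one of $d,d',d+d'$. By admissibility, it involves at most $4\gamma$ blocks of $S$. Writing $\mathbf x_b$ for block $b$, one obtains

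$$\|\nabla F_j^\circ\|_2\le CZ_*^{j-1}\sqrt\gamma\,\max_b\|\mathbf x_b\|_2.$$

As $B\ge L$, one has $\mathbb E\max_b\|\mathbf x_b\|_2^4\le C/k^2$. The Poincaré inequality in Lemma 3 now gives

$$\mathrm{Var}(F_j^\circ)\le\frac{C\gamma\Theta^{2j-2}}{sk}=\frac{C\Theta^{2j}}{L^2B}.$$

The polynomial $F_j^\circ$ has degree at most six, so $|F_j^\circ-\mathbb EF_j^\circ|\le CL^2\Theta^j/\sqrt B$ w.h.p.

Condition on $\mathbf x$, apply Hoeffding's inequality to the random centers, and use (7). W.h.p., for all admissible arguments,

$$|F_j-\mathbb EF_j^\circ|\le C\Theta^j\Big(\frac{L^2}{\sqrt B}+\sqrt{\frac L{m_0}}+\frac1{k\gamma L^5\Theta}\Big)\le Ck^{-j}L^{j-11/2}.$$

By (6), $B\kappa_js^{-j}\ge ck^{-j}L^{1-j}$. In view of (9), the quantity (3) is within $CL^{-1/2}<1/2$ of $\tau_j$. All counts are thus exact, and Lemma 1 completes the proof. ∎

### B. Proof of Theorem 2

The proof first shows that $\mathbf X$ is nearly a mixture of filtered copies of $\mathbf x$. It then shows that the filters are nearly constant.

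*1) Notation for this subsection.* Put $\epsilon:=L^{-4}$. Functions on $\mathbb Z_n$ are written as Laurent polynomials in $z=e(\ell/n)$. Let $\mathbb A$ and $\mathbb A_\Lambda$ denote averages over $\mathbb Z_n$ and over $\Lambda$, and put $\|u\|^2:=\mathbb A|u|^2$. Let $\mathcal P_t$ be the span of $\{z^j:|j|<tB\}$. For $t\le5$, the norm on $\mathcal P_t$ agrees with the mean-square norm on the unit circle.

Write

$$f=\sum_{b\in S}z^{bB}P_b,\qquad P_b(z):=\sum_{j=0}^{B-1}x_{bB+j}z^j.$$

Let $\mathcal V$ be the space of functions $u=\sum_{b\in S}z^{bB}U_b$ with $U_b\in\mathcal P_4$. Its set of exponents $\tilde\Omega$ has at most $8s$ elements.

Let $G$ consist of the $b\in S$ with no other element of $S$ within cyclic distance 9. By (S1), $|S\setminus G|\le18\gamma$. Split $f=f_G+f_0$ into the blocks in $G$ and the rest. For $b\in G$, the polynomial $U_b$ is determined by $u$, and $\sum_{b\in G}\|U_b\|^2\le\|u\|^2$. Define

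$$Tu:=\sum_{b\in G}U_b\overline{P_b},\qquad\rho:=Tf=\sum_{b\in G}|P_b|^2.$$

Note that $T(\chi u)=\chi\,Tu$ whenever all the products $\chi U_b$ lie in $\mathcal P_4$.

*2) Pointwise bounds.* Gaussian tail bounds give w.h.p. $\|\mathbf x\|_2^2\in[3/4,5/4]$ and, at all points of $\mathbb Z_n$,

$$|f|,|f_G|\le C\sqrt L,\qquad|f_0|\le C\sqrt{L\gamma/k}\le CL^{-5},\qquad|P_b|^2\le CL/k.\tag{10}$$

For fixed $|z|\le1$, the variables $|P_b(z)|^2$ are independent and subexponential, with mean $s^{-1}\sum_{j<B}|z|^{2j}\ge1/s$. Their sum over $G$ is $CB^2$-Lipschitz in $z$. Bernstein's inequality on a net of mesh $n^{-4}$ therefore yields w.h.p.

$$|\rho-1|\le\epsilon\ \text{ for }|z|=1,\qquad\sum_{b\in G}|P_b(z)|^2\ge\frac1{4B}\ \text{ for }|z|\le1.\tag{11}$$

The second bound also holds for the reversed polynomials $z^{B-1}P_b(1/z)$. By the Cauchy–Schwarz inequality, $\|Tu\|\le2\|u\|$. Finally, since $m_1\le n$, w.h.p. no frequency occurs more than $CL$ times in $\Lambda$.

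*3) Weighted averages.*

**Lemma 2.** *W.h.p., for all $u,v\in\mathcal V$, each of the following holds with error at most $\epsilon\|u\|\|v\|$:*

$$\begin{aligned}\mathbb A_\Lambda[u\bar v]&\approx\mathbb A[u\bar v],\\\mathbb A_\Lambda[|f|^2u\bar v]&\approx\mathbb A[u\bar v]+\mathbb A[Tu\,\overline{Tv}],\\\mathbb A_\Lambda[\bar f^2uv]&\approx2\,\mathbb A[Tu\,Tv].\end{aligned}$$

*Proof.* Take $\|u\|=\|v\|=1$, and condition on $\mathbf x$. In the monomial basis, each left-hand side is given by an average of independent rank-one matrices. These have norm at most $CLs$ and second moments of norm at most $CL^2s$. By Lemma 4, replacing $\mathbb A_\Lambda$ by $\mathbb A$ costs $CL^{-9/2}$. This proves the first claim. By (10), replacing $f$ by $f_G$ costs another $CL^{-9/2}$.

Let $i,j$ range over $\tilde\Omega$, and let $a,a'$ range over the indices of the blocks in $G$. Write $i\sim a$ if the cyclic distance between $i$ and $a$ is less than $5B$. If $a$ lies in block $b$, this happens exactly when $i$ is at distance less than $4B$ from $bB$. Consequently,

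$$Tu=\sum_{i\sim a}u_i\overline{x_a}z^{i-a}.\tag{12}$$

For the second claim, expand

$$\mathbb A[|f_G|^2u\bar v]=\sum_{i-a=j-a'}u_i\overline{v_j}\,\overline{x_a}x_{a'}.$$

The terms with $i\sim a$ sum to $\mathbb A[Tu\,\overline{Tv}]$. The other terms define a matrix $\mathbf E_1$ indexed by $(i,j)$. Its mean is diagonal, with entries in $[1-19\gamma/k,1]$.

For the third claim, expand

$$\mathbb A[\overline{f_G}^{\,2}uv]=\sum_{i+j=a+a'}u_iv_j\overline{x_a}\,\overline{x_{a'}}.$$

The terms with $i\sim a$ sum to $\mathbb A[Tu\,Tv]$, and so do those with $i\sim a'$. The terms counted twice sum to $\sum_{b\in G}\mathbb A[U_bV_b\overline{P_b}^{\,2}]$, which has modulus at most $CL/k$. The terms with $i\not\sim a$ and $i\not\sim a'$ define a matrix $\mathbf E_2$.

Put $\Gamma:=10\gamma B$. For each $d\in\mathbb Z_n$, the following equations each have at most $\Gamma$ solutions $(i,a)$:

- $i+a=d$;
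- $2a-i=d$;
- $i-a=d$, provided that $d$ is at distance at least $5B$ from zero.

Indeed, let $a$ lie in block $b$, and let $i$ be within $4B$ of $b'B$ with $b'\in S$. The equation leaves at most ten values for $b'+b$, $b'-2b$, or $b'-b$, respectively, and in the last case zero is excluded. The claim follows from (S1).

In the complex case, $\mathbb E\mathbf E_2=0$. In the real case, the second count bounds the row and column sums of $\mathbb E\mathbf E_2$ by $\Gamma/s$.

The coefficients of $\mathbf E_1$ and $\mathbf E_2$ are zero-one arrays indexed by $(i,j,a,a')$. The norm of a nonnegative matrix is at most the geometric mean of its largest row sum and its largest column sum.

- For the flattenings with rows $(i,a)$ or $(i,a')$, both sums are at most $\Gamma$, by the first and third counts.
- For the flattenings with rows $i$ or $(i,a,a')$, one sum is at most $s\Gamma$ and the other is at most one.

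All four flattenings thus have norm at most $\sqrt{s\Gamma}$. Apply Lemma 5, after separating real and imaginary parts in the complex case. W.h.p.,

$$\|\mathbf E_r-\mathbb E\mathbf E_r\|\le CL\sqrt{\Gamma/s}\le CL^{-9/2},\qquad r=1,2.$$

The total error is at most $CL^{-9/2}\le\epsilon$. ∎

The rest of the proof is deterministic on the events established so far.

*4) An $\ell_1$ lower bound.* The next claim is that

$$u\in\mathcal V,\ \ Tu\text{ real-valued}\quad\Longrightarrow\quad\|u\|\le CL^3\sqrt B\ \mathbb A_\Lambda|\mathrm{Re}(\bar fu)|.\tag{13}$$

Since $(\mathrm{Re}\,w)^2=\frac12|w|^2+\frac12\mathrm{Re}\,w^2$, Lemma 2 gives

$$\mathbb A_\Lambda(\mathrm{Re}\,\bar fu)^2\ge\tfrac12\|u\|^2+\tfrac32\|Tu\|^2-\epsilon\|u\|^2\ge\tfrac13\|u\|^2.\tag{14}$$

To pass to $\ell_1$, property (S2) is used as an uncertainty principle, in the spirit of [19]. Let $I$ be the set of the $\lceil k/L^5\rceil$ frequencies at which $|u|$ is largest. For any $\boldsymbol\xi$ supported on $I$,

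$$\sum_{i\in\tilde\Omega}\Big|\sum_\ell\xi_\ell e(i\ell/n)\Big|^2\le16k\sum_{j=-4B}^{4B-1}\ \sum_{t\in\mathbb Z_N}\Big|\sum_{\ell\equiv t\ (\mathrm{mod}\ N)}\xi_\ell e(j\ell/n)\Big|^2=128s\|\boldsymbol\xi\|_2^2.$$

The equality holds because cross terms cancel over full periods of $j$. By duality, $\sum_{\ell\in I}|u(\ell)|^2\le128s\|u\|^2$.

The frequencies in $I$ therefore contribute at most $CL^2s\|u\|^2/m_1\le\|u\|^2/6$ to the left side of (14). Outside $I$, one has $|u|^2\le128BL^5\|u\|^2$, and hence $|\bar fu|\le CL^3\sqrt B\|u\|$. Together with (14), this proves (13).

*5) Reduction to filtered copies.* Factor $\mathbf X=\sum_\alpha\mathbf g_\alpha\mathbf g_\alpha^*$, and let $g$ be the vector-valued function with components $g_\alpha(\ell):=\mathbf a_\ell^*\mathbf g_\alpha$. Then $\mathbf a_\ell^*\mathbf X\mathbf a_\ell=|g(\ell)|^2$. Write $g=\sum_{b\in S}z^{bB}Q_b$, where $Q_b$ has degree less than $B$. With $T$ acting componentwise, define

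$$\Phi:=Tg,\qquad h:=\rho g-\Phi f,\qquad v:=\sum_\alpha h_\alpha\overline{\Phi_\alpha}+\tfrac12(|\Phi|^2-\rho^2)f.$$

Both $\rho$ and $\Phi$ lie in $\mathcal P_1$. The block polynomials $H_b:=\rho Q_b-\Phi P_b$ of $h$ lie in $\mathcal P_2$, and those of $v$ lie in $\mathcal P_3$. Moreover, $Th=0$, and $Tv=\frac12(|\Phi|^2-\rho^2)\rho$ is real-valued. Expanding $|h+\Phi f|^2$ gives the exact identity

$$|h|^2+2\,\mathrm{Re}(\bar fv)=\rho^2(|g|^2-|f|^2).\tag{15}$$

The modulus of the right side has $\Lambda$-average at most $2\nu$. By Lemma 2, it follows that

$$\mathbb A_\Lambda|\mathrm{Re}(\bar fv)|\le\|h\|^2+\nu.\tag{16}$$

Applying (13) directly to $v$ would lose a factor $\sqrt B$, so $v$ is first localized. Let $\mathcal F(\theta):=\sum_{|j|<B}(1-|j|/B)e(j\theta)\ge0$ be the Fejér kernel, and put $\kappa:=\int_0^1\mathcal F^2\ge2B/3$. Define

$$\chi_t(\ell):=(2B\kappa)^{-1/2}\,\mathcal F\Big(\frac\ell n-\frac t{2B}\Big),\qquad0\le t<2B.$$

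Since $\mathcal F^2$ has degree less than $2B$,

$$\sum_t\chi_t^2=1,\qquad\sum_t\chi_t\le2,\qquad\|\chi_t\|^2=\frac1{2B}.$$

Each $v_t:=\chi_tv$ lies in $\mathcal V$, and $Tv_t$ is real-valued. Summing (13) over $t$ and using (16) yields

$$B^{-1/2}\sum_t\|v_t\|\le CL^3(\|h\|^2+\nu).\tag{17}$$

Now introduce the signed weights $\lambda:=2-|f|^2$. By Lemma 2, for all $u,u'\in\mathcal V$,

$$\big|\mathbb A_\Lambda[\lambda u\overline{u'}]-\mathbb A[u\overline{u'}]+\mathbb A[Tu\,\overline{Tu'}]\big|\le3\epsilon\|u\|\|u'\|.\tag{18}$$

Since $Th=0$, this gives $\mathbb A_\Lambda[\lambda|h|^2]\ge(1-3\epsilon)\|h\|^2$.

Next take $u=v_t$ and $u'=\chi_tf$, so that $Tu'=\chi_t\rho$. By (12), all exponents of $\overline{f_G}v_t-Tv_t$ are at distance at least $5B$ from zero. This difference is thus orthogonal to $\chi_t$, and

$$\mathbb A[u\overline{u'}]-\mathbb A[Tu\,\overline{Tu'}]=\mathbb A[\chi_t(1-\rho)Tv_t]+\mathbb A[\chi_t\overline{f_0}v_t].$$

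Combining this with (10), (11), and (18) gives

$$|\mathbb A_\Lambda[\lambda\chi_t^2\bar fv]|\le C\epsilon\sqrt L\,B^{-1/2}\|v_t\|.$$

Summing over $t$ and using (17), one finds

$$|\mathbb A_\Lambda[\lambda\bar fv]|\le CL^{-1/2}(\|h\|^2+\nu).$$

Multiply (15) by $\lambda$ and average over $\Lambda$. Since $|\lambda|\le CL$,

$$(1-3\epsilon)\|h\|^2\le CL\nu+CL^{-1/2}(\|h\|^2+\nu).$$

For large $n$, this implies

$$\|h\|^2\le CL\nu.\tag{19}$$

*6) The filter is nearly constant.* This step is a quantitative form of the cross-relation argument of blind channel identification [20]. It uses the $\bar\partial$ technique from the corona problem [21].

Let $b,b'$ range over $G$, and write $P:=(P_b)_{b\in G}$. Consider the polynomials

$$Y_{bb'}:=Q_bP_{b'}-Q_{b'}P_b.$$

On the unit circle, $Y_{bb'}=(H_bP_{b'}-H_{b'}P_b)/\rho$. Hence $|Y|^2:=\sum_{b,b'}|Y_{bb'}|^2$ has mean at most $8\|h\|^2$ on the circle. Since each $Y_{bb'}$ is a polynomial in $z$, the same bound holds for the mean over the unit disc.

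On the closed disc, define

$$\phi(z):=\frac{\sum_bQ_b(z)\overline{P_b(z)}}{|P(z)|^2}.$$

This is smooth by (11), and it equals $\Phi/\rho$ on the circle. Differentiation gives

$$\bar\partial\phi=|P|^{-4}\sum_{b,b'}Y_{bb'}\,\overline{P_b'}\ \overline{P_{b'}},$$

where $P_b'$ is the derivative of $P_b$. Since $|P'|\le2B^{3/2}$, the bound (11) yields $|\bar\partial\phi|\le16B^3|Y|$.

By Stokes' theorem, the Fourier coefficients of $\phi$ on the circle satisfy

$$\hat\phi(-j)=\frac1\pi\int_{|z|\le1}z^{j-1}\,\bar\partial\phi\ dA,\qquad j\ge1.$$

The monomials $z^{j-1}$ are orthogonal in $L^2(dA/\pi)$ and have norm at most one. Bessel's inequality thus gives $\sum_{j\ge1}|\hat\phi(-j)|^2\le CB^6\|h\|^2$.

Reversing all the polynomials $P_b,Q_b$ replaces $\phi(z)$ by $\phi(1/z)$ on the circle. The same bound therefore holds for the positive frequencies. With $\mathbf c:=\hat\phi(0)$, it follows that $\|\Phi-\mathbf c\rho\|\le CB^3\|h\|$.

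Since $\rho(g-\mathbf cf)=h+(\Phi-\mathbf c\rho)f$, the bounds (10), (11), and (19) give

$$\|g-\mathbf cf\|\le CLB^3\sqrt\nu.$$

Furthermore, $|\mathbb A_\Lambda|g|^2-\mathbb A_\Lambda|f|^2|\le\nu\le1$. With the first claim of Lemma 2, this shows that $\|g\|\le C$ and that $\big|\|\mathbf c\|_2-1\big|\le CLB^3\sqrt\nu$. Thus $\mathbf c$ may be replaced by a unit vector in the last display, at the cost of a larger constant.

Let $\mathbf G$ be the matrix with columns $\mathbf g_\alpha$. Then $\mathbf X=\mathbf G\mathbf G^*$, and

$$\|\mathbf X-\mathbf x\mathbf x^*\|_F\le(\|\mathbf G\|_F+\|\mathbf x\|_2)\,\|\mathbf G-\mathbf x\mathbf c^{\mathsf T}\|_F\le CLB^3\sqrt\nu.\qquad∎$$

### C. Proof of Theorem 3

Condition (5) implies $k\le NL^{-32}$ and $k^6/N^3\le BL^{-32}$. The first task is to show that $S$ is $\gamma$-scattered w.h.p., for $\gamma=140(k^2/N+L)$.

Each map in (S1) is a permutation with at most one fixed point. Its other arcs $b\to\lambda b+d$ split into three classes, each consisting of vertex-disjoint arcs. The probability that at least $r$ arcs of one class lie inside $S$ is at most

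$$\binom Nr\Big(\frac{2k}N\Big)^{2r}\le\Big(\frac{4ek^2}{Nr}\Big)^r\le4^{-r}\quad\text{for }r=\lceil44(k^2/N+L)\rceil.$$

A union bound over the maps and classes proves (S1).

For (S2), generate $S$ by drawing uniformly from $\mathbb Z_N$ and keeping the first $k$ distinct values below $N_0$. Each draw is kept with probability at least $1/4$ until $S$ is complete. Thus $8k$ draws suffice, except with probability $e^{-k/4}$. Lemma 6, applied to these $8k$ draws, gives (S2).

The assumptions now give $k\ge\gamma L^{11}$, $B\ge\gamma^3L^{15}$, $\eta\le1/(k\gamma L^5)$, and $m_1\le n$. Theorems 1 and 2 therefore apply.

If $k^2\le N$, then $\gamma\le CL$, and the first stage reads at most $Ck^2L^{31}$ intensities. Otherwise $\gamma\le CLk^2/N$, and it reads at most $Ck^6N^{-2}L^{16}$. Adding $m_1$ leaves the total below $m$.

The first stage returns a translate of $S$ or of $-S$. Applying the corresponding shift or reflection to the factors of $\mathbf X$ preserves every value $\mathbf a_\ell^*\mathbf X\mathbf a_\ell$. One may therefore assume that $\hat\Omega=\Omega$.

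Problem (4) is a semidefinite program over a bounded set with nonempty interior, and can be solved to accuracy $\eta$ in time polynomial in $n$ and $\log(1/\eta)$ [22]. The matrix $\mathbf x\mathbf x^*$ is feasible, with objective value at most $\eta$. The computed solution hence has $\nu\le3\eta$, and Theorem 2 gives

$$\|\mathbf z\mathbf z^*-\mathbf x\mathbf x^*\|_F\le2\|\mathbf X-\mathbf x\mathbf x^*\|_F\le CLB^3\sqrt\eta.$$

The error bound follows from the elementary inequality

$$\|\mathbf z\mathbf z^*-\mathbf x\mathbf x^*\|_F^2\ge\tfrac12\|\mathbf x\|_2^2\min_\theta\|\mathbf z-e^{\mathrm i\theta}\mathbf x\|_2^2.$$

For noiseless data, every minimizer has $\nu=0$ and so equals $\mathbf x\mathbf x^*$. ∎

## VI. Concluding Remarks

For random signals with sufficiently many and sufficiently long blocks, unmasked Fourier magnitudes allow polynomial-time recovery from a nearly minimal number of measurements, even when the block differences overlap heavily. Long blocks supply the repetitions needed to estimate triple correlations of the support. Many scattered blocks then make the semidefinite relaxation exact.

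The terms $k^2$ and $k^6/N^2$ in (5) come from the exact computation of the counts, and neither is shown to be necessary. The results do not cover ordinary sparsity ($B=1$) with unknown support, arbitrary block contents, or images in higher dimensions. It also remains to be seen whether a reweighted gradient method such as that of [2] can replace the semidefinite program.

## Appendix: Supporting Lemmas

**Lemma 3** (Poincaré inequality and hypercontractivity [23], [24]). *Let $F$ be a polynomial of degree at most $j$ in independent centered real Gaussian variables, each of variance at most $\sigma^2$. Then $\mathrm{Var}(F)\le\sigma^2\,\mathbb E\|\nabla F\|_2^2$, and*

$$(\mathbb E|F|^p)^{1/p}\le(p-1)^{j/2}(\mathbb E|F|^2)^{1/2}\quad\text{for }p\ge2.$$

*In particular, for bounded $j$, one has $|F|\le CL^{j/2}(\mathbb E|F|^2)^{1/2}$ w.h.p.*

**Lemma 4** (Matrix Bernstein inequality [25]). *Let $\mathbf Y_1,\dots,\mathbf Y_m$ be independent copies of a square matrix $\mathbf Y$ of size at most $n$. Suppose that $\|\mathbf Y\|\le R$, and that $\|\mathbb E\mathbf Y\mathbf Y^*\|$ and $\|\mathbb E\mathbf Y^*\mathbf Y\|$ are at most $\sigma^2$. Then w.h.p.*

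$$\Big\|\frac1m\sum_i\mathbf Y_i-\mathbb E\mathbf Y\Big\|\le C\Big(\sigma\sqrt{L/m}+RL/m\Big).$$

**Lemma 5** (Matrix chaos; see [26]). *Let $\mathbf A_{aa'}$, for $a,a'\le n$, be matrices of size at most $n$. Let $\sigma$ bound the operator norms of four flattenings: the block matrices $[\mathbf A_{aa'}]_{a,a'}$ and $[\mathbf A_{a'a}]_{a,a'}$, and the single block row and single block column containing all $\mathbf A_{aa'}$. For independent standard Gaussian vectors $\mathbf g,\mathbf g'$, w.h.p.*

$$\Big\|\sum g_ag'_{a'}\mathbf A_{aa'}\Big\|+\Big\|\sum(g_ag_{a'}-\delta_{aa'})\mathbf A_{aa'}\Big\|\le CL\sigma.$$

*Proof.* For $p\ge2$, the noncommutative Khintchine inequality [27] bounds the $L^p$ norm of the Schatten $p$-norm of $\sum g_a\mathbf A_a$. The bound is $C\sqrt p$ times the larger Schatten $p$-norm of the block row and the block column formed by the $\mathbf A_a$. Applying it first to $\mathbf g$ and then to $\mathbf g'$ bounds the first sum in $L^p$ by $Cp\,n^{3/p}\sigma$.

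For the second sum, Jensen's inequality allows $\delta_{aa'}$ to be replaced by $g'_ag'_{a'}$. Then

$$g_ag_{a'}-g'_ag'_{a'}=u_av_{a'}+v_au_{a'},$$

where $\mathbf u,\mathbf v:=(\mathbf g\pm\mathbf g')/\sqrt2$ are independent standard Gaussian vectors. This reduces the second sum to the first. Take $p$ to be a large multiple of $L$ and apply Markov's inequality. ∎

**Lemma 6** (Random Fourier rows [28], [29, Thm. 12.32]). *Let $b_1,\dots,b_K$ be independent and uniform in $\mathbb Z_N$, where $Cr(\log^4N+\log(1/\delta))\le K\le N^2$. With probability at least $1-\delta$, every $r$-sparse $\boldsymbol\xi\in\mathbb C^N$ satisfies*

$$\sum_{i=1}^K\Big|\sum_t\xi_te(b_it/N)\Big|^2\le2K\|\boldsymbol\xi\|_2^2.$$
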